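\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{res}{Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Ball}{\overline{Ball}}
\newcommand{\vol}{\operatorname{vol}}

\title{The size of near-complete symbolic abstractions of
  stabilizable bounded input linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Adimoolam showed that a stabilizable linear system with a bounded open
input set has, for long sampling periods, sound grid models of
precision $\epsilon$ that are complete up to a trimming $\rho$ of the
input set. We ask how many states such a model needs, with no
restriction to grids. For every such system, the least number of
states per unit volume, optimized over the sampling period, is exactly
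a covering density of an explicit convex body. If the input set is
convex and no eigenvalue is on the imaginary axis, this number has
order $\epsilon^{-n_s}\min(\epsilon,\rho)^{-n_u}$ at every fixed
sampling period, where $n_s$ and $n_u$ count the stable and unstable
eigenvalues. For generic systems with a centered box of inputs and
fast sampling, finite models on a compact neighborhood of the origin
have the same order. Fast sampling matters: with box inputs, one
unstable eigenvalue $\lambda$ and all others stable, a large compact
region at a fixed small precision and period $\tau$ needs
$\Theta(\rho^{-\min(1,\ln2/(\lambda\tau))})$ states.
\end{abstract}

\section{Introduction}
Controller synthesis on a symbolic model becomes more expensive as the
model gains states. It is therefore useful to know how small a model
can be while it keeps the following three properties.
\begin{enumerate}
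\item Proximity: the output of a symbolic state is within $\epsilon$
  of every system state that it represents.
\item Soundness: the system can follow every move of the model.
\item Near completeness: the model can follow every move of the system
  whose input stays more than $\rho$ away from the boundary of the
  input set.
\end{enumerate}
The parameter $\rho$, called trimming, is due to Adimoolam~\cite{adi}.
His main theorem concerns $\dot x=Ax+Bu$ with a bounded open input set
and a stabilizing gain $C$. It states that, for a long enough sampling
period $\tau$, a cubic grid of mesh $\eta<\epsilon/2$ is
$\|C\|\epsilon$-trimmed $\epsilon$-approximately bisimilar to the
sampled system.\footnote{The proof in~\cite{adi} uses
$\|e^{(A+BC)t}\|\le1$, which can fail for a Hurwitz matrix. Replacing
$\|C\|$ by $\sup_{t\ge0}\|Ce^{(A+BC)t}\|$ repairs that step. Our proofs
do not use the theorem.} For an unstable system in dimension $n$, this
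reaches a prescribed pair $(\rho,\epsilon)$ with on the order of
$\min(\epsilon,\rho)^{-n}$ states per unit volume. The theorem does not
cover short sampling periods, and it does not say whether fewer states
or less trimming would do.

\subsection*{Related Work}
Incrementally stable systems have approximately bisimilar symbolic
models~\cite{pgt}. The same paper uses diverging trajectories to show
that $\dot x=x$ has no countable one. Sound models without stability
are built in~\cite{tab,zam}. The feedback correction used
in~\cite{adi} comes from~\cite{tab} (see also~\cite{gp}), and Yu and
Dimarogonas~\cite{yu} combine such a correction with a tightened input
set for nonlinear systems.

The closest later results on completeness are those of Liu. He places
a finite model between two differently perturbed copies of a nonlinear
system~\cite{liu17}, and shows under local controllability that
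sufficiently fine abstractions find a controller~\cite{liu21}. Saoud
et al.~\cite{saoud} construct complete pairs of abstractions for
monotone systems. These results show that a fine enough quantization
suffices, and they do not identify the least size.

On the question of size, Weber, Rungger and Reissig~\cite{wrr} optimize
the aspect ratio of a grid within one construction of sound models.
Delimpaltadakis and Gleizer~\cite{dg} prove lower bounds for
abstractions of autonomous systems, in terms of average error over a
finite horizon. We know of no earlier lower bound in terms of trimming.

\subsection*{Our approach}
We determine which pairs of system states can share a symbolic state.
Their difference must lie in an explicit convex body $\D$, and for long
sampling periods this is asymptotically the only restriction. The
system is always stabilizable, with a bounded open input set.
\begin{itemize}
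\item The least density of states, optimized over $\tau$, equals the
  least density of a covering of $\R^n$ by sets $S$ with
  $S-S\subseteq\D$ (Result~\ref{res:main}). This replaces the
  sufficient condition of~\cite{adi} by the exact optimum, under the
  same hypotheses.
\item Trimmed bisimilar lattice models exist for every $\tau$
  (Result~\ref{res:lattice}). For convex input sets, their density is
  optimal up to a constant if $A$ has no eigenvalue on the imaginary
  axis, or if $\tau\ge\max(1,\epsilon/\rho)$. In these cases only the
  unstable dimensions contribute a power of $1/\rho$.
\item For a centered box of inputs, we obtain the order of the least
  \emph{finite} model on a compact region in two cases: generic systems
  with fast sampling around the origin (Result~\ref{res:finite}), and
  systems with one unstable eigenvalue and all others stable, on large
  regions with any sampling period (Result~\ref{res:one}).
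\end{itemize}
For a fixed $\tau$ and eigenvalues on the imaginary axis, our upper and
lower bounds do not match as $\rho\to0$.

Several tools are classical. Integrals of support functions describe
constrained null controllability in~\cite{sb}. Comparing two control
sets through their geometric difference goes back to Pontryagin's
pursuit games~\cite{pon}. The sign rule in the Appendix is the usual
chattering, or sigma-delta, approximation.

\section{Notation}
We write $\|\cdot\|$ for the $L^\infty$ norm of vectors and signals and
for the induced matrix norm. The dual norm is $\|\cdot\|_1$, and
$\Ball_r(x)$ is a closed $L^\infty$ ball. Open intervals are written
$]a,b[$. Sums and differences of sets are taken elementwise. A nonempty
bounded set $V$ has support function $h_V(p)=\sup_{v\in V}p\cdot v$. The
piecewise continuous maps from $[0,\tau]$ to a set $V$ form
$V^{[0,\tau]}$.

A countable family $(S_q)$ of nonempty subsets of $\R^n$ with uniformly
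bounded diameters has \emph{density}
\[
\limsup_{L\to\infty}\,(2L)^{-n}\,\#\{q:S_q\cap[-L,L]^n\ne\emptyset\}.
\]
Adding a fixed ball to every set does not change the density. For a
convex body $\D=-\D$, let $\nu(\D)$ be the infimum of the densities of
coverings of $\R^n$ by sets $S$ with $S-S\subseteq\D$. Scaling gives
$\nu(\theta\D)=\theta^{-n}\nu(\D)$. By the Brunn--Minkowski
inequality~\cite{sch}, the closed convex hull of such a set $S$ has
volume at most $2^{-n}\vol\D$. A maximal packing by translates of
$\D/4$ yields a covering by translates of $\D/2$. Hence
\begin{equation}\label{eq:nu}
2^n/\vol\D\le\nu(\D)\le4^n/\vol\D.
\end{equation}

\section{Stabilizable linear systems and trimming of inputs}
The system is $\dot x=Ax+Bu$ with $x\in\R^n$ and $u\in U\subset\R^m$.
Throughout the paper, $U$ is nonempty, bounded and open, and $(A,B)$ is
stabilizable, meaning that $A+BC$ is Hurwitz for some $C$. The solution
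from $x$ under $\bu$ at time $t$ is $\bx(x,t,\bu)$. We use this notation
also for inputs that leave $U$.

\subsection{Stabilizability}
Split $\R^n=E_s\oplus E_c\oplus E_u$ according to the eigenvalues of $A$
with negative, zero and positive real part. The dimensions are
$n_s,n_c,n_u$, and a vector has components $x_s,x_c,x_u$. The subscript
$cu$ refers to $E_c\oplus E_u$. The corresponding subspaces for $A^T$
are $E_s^*,E_c^*,E_u^*$.

Stabilizability is equivalent to controllability of $(A_{cu},B_{cu})$.
By duality, there is $c_0>0$ with
\begin{equation}\label{eq:obs}
\int_0^1\|B^Te^{-A^Tt}\zeta\|_1\,dt\ge c_0\|\zeta\|_1
\qquad(\zeta\in E_c^*\oplus E_u^*).
\end{equation}
Fix $\mu>0$ and a norm $|\cdot|\ge\|\cdot\|$ on $E_s$ such that
$|e^{At}x_s|\le e^{-\mu t}|x_s|$ for $t\ge0$. Then, for a constant $M_s$,
\begin{equation}\label{eq:stable}
|\bx(x,t,\bu)_s|\le e^{-\mu t}|x_s|+M_s\|\bu\|.
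\end{equation}

\subsection{Trimming and the tolerance body}
As in~\cite{adi}, let $U_{-\rho}=\{u:\Ball_\rho(u)\subseteq U\}$. We
consider only $\rho>0$ with $U_{-\rho}\ne\emptyset$. The function
$g_\rho=h_U-h_{U_{-\rho}}$ is continuous and positively homogeneous, and
$g_\rho(p)\ge\rho\|p\|_1$. For $0\le t\le\infty$, put
\[
G_\rho^t(\zeta)=\int_0^tg_\rho(B^Te^{-A^Ts}\zeta)\,ds.
\]
This measures the control authority that trimming removes in direction
$\zeta$. It is finite for $t=\infty$ when $\zeta\in E_u^*$.

\begin{definition}
For $\epsilon>0$, the tolerance body is
\[
\D=\D_{\rho,\epsilon}=\{z:\|z\|\le2\epsilon\text{ and }
|\zeta\cdot z|\le G_\rho^\infty(\zeta)\text{ for all }\zeta\in E_u^*\}.
\]
\end{definition}
It is compact, convex and symmetric. By~\eqref{eq:obs}, it contains the
ball of radius $\min(2\epsilon,c_0\rho)$ around $0$.

For nonempty bounded $V$, let
$W(V)=\{\bx(0,\tau,\bu):\bu\in V^{[0,\tau]}\}$. We recall two standard
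facts. First, the closure of $W(V)$ is convex, because fast alternation
between two inputs approximates any convex combination of their
endpoints. Second,
$h_{W(V)}(\xi)=\int_0^\tau h_V(B^Te^{A^T(\tau-t)}\xi)\,dt$, as one sees
by using nearly maximizing constant inputs on a fine partition. Thus
\begin{equation}\label{eq:gap}
h_{W(U)}(\xi)-h_{W(U_{-\rho})}(\xi)=G_\rho^\tau(e^{A^T\tau}\xi).
\end{equation}

\subsection{Enabling of correcting inputs}
The first lemma shows that, given enough time, the margin left by
trimming absorbs any error in the interior of $\D$.

\begin{lemma}\label{lem:match}
Let $0<\theta<1$ and $\delta>0$. For all sufficiently large $\tau$, the
following holds. If $x-y\in\theta\D$ and
$\bu\in(U_{-\rho})^{[0,\tau]}$, then some $\bv\in U^{[0,\tau]}$ satisfies
$\|\bx(x,\tau,\bu)-\bx(y,\tau,\bv)\|<\delta$.
\end{lemma}
\begin{proof}
Suppose the assertion fails for $\tau$. Then there are $z\in\theta\D$
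and $w\in W(U_{-\rho})$ such that $e^{A\tau}z+w$ has distance at least
$\delta$ from the convex set $\overline{W(U)}$. By separation, some
$\xi$ with $\|\xi\|_1=1$ satisfies
$\xi\cdot(e^{A\tau}z+w)\ge h_{W(U)}(\xi)+\delta$.

If this happens along $\tau_k\to\infty$, put
$\zeta_k=e^{A^T\tau_k}\xi_k$. By~\eqref{eq:gap},
\[
\zeta_k\cdot z_k\ge G_\rho^{\tau_k}(\zeta_k)+\delta.
\]
So $\|\zeta_k\|_1\ge\delta/(2\epsilon)$, while the $E_s^*$ component of
$\zeta_k$ tends to zero. Along a subsequence, $z_k\to z\in\theta\D$ and
$\zeta_k/\|\zeta_k\|_1$ tends to a unit vector
$\zeta\in E_c^*\oplus E_u^*$. Homogeneity and monotonicity in $t$ give
$\zeta\cdot z\ge G_\rho^t(\zeta)$ for every finite $t$.
With~\eqref{eq:obs}, we obtain
\[
\zeta\cdot z\ge G_\rho^\infty(\zeta)
\ge c_0\rho\sum_{j\ge0}\|e^{-A^Tj}\zeta\|_1>0.
\]
In particular $e^{-A^Tj}\zeta\to0$. All eigenvalues of $e^{-A^T}$ on
$E_c^*$ have modulus one, so the $E_c^*$ component of $\zeta$ vanishes.
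Hence $\zeta\in E_u^*$, and $z\in\theta\D$ gives
$\zeta\cdot z\le\theta G_\rho^\infty(\zeta)$, a contradiction.\qed
\end{proof}

The second lemma loses a constant but applies to short periods too.

\begin{lemma}\label{lem:correct}
For each $\tau_0>0$ there is $M$ such that, for all $\tau\ge\tau_0$ and
$z\in\R^n$, some $\bv_z\in(\R^m)^{[0,\tau]}$ satisfies
\[
\bx(z,\tau,\bv_z)\in E_s,\qquad
\|\bv_z\|\le M(\|z_u\|+\|z_c\|/\tau).
\]
\end{lemma}
\begin{proof}
On $E_c$, write $A=A_1+A_2$ with commuting semisimple $A_1$ and
nilpotent $A_2$. Then $e^{A_1t}$ is bounded. Let $\varphi$ be the
polynomial of degree less than $n$ with $\int_0^1\varphi p=p(0)$ for all
polynomials $p$ of degree less than $n$. For
$f(t)=\tau^{-1}\varphi(t/\tau)e^{A_1t}z_c$, we have
\[
\int_0^\tau e^{-At}f(t)\,dt=\int_0^1\varphi(s)e^{-A_2\tau s}z_c\,ds=z_c.
\]
Divide $[0,\tau]$ at $0=t_0<t_1<\cdots$ into intervals with lengths in
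$[\tau_0,2\tau_0]$. Put
$f_j=\int_{t_j}^{t_{j+1}}e^{-A(t-t_j)}f(t)\,dt$, and add $z_u$ to $f_0$.
Then $\sum_je^{-At_j}f_j=z_{cu}$ and
$\|f_j\|\le M'(\|z_u\|+\|z_c\|/\tau)$, with $M'$ independent of $\tau$.

By controllability, each $y\in E_c\oplus E_u$ equals
$-\int_0^{\tau_0}e^{-At}B_{cu}\bu_y(t)\,dt$ for a continuous $\bu_y$ with
$\|\bu_y\|\le M''\|y\|$. Take $\bv_z(t)=\bu_{f_j}(t-t_j)$ on
$[t_j,t_j+\tau_0[$, and zero elsewhere. Then
$\int_0^\tau e^{-At}B_{cu}\bv_z\,dt=-z_{cu}$, as required.\qed
\end{proof}

\section{Trimmed input bisimulation and near completeness}
A transition system has states, transitions labeled by inputs, and an
output map into $\R^n$. Following~\cite{tab,adi}, a nonempty relation
$R$ is an $\epsilon$-approximate simulation of $T$ by $T'$ if related
states have outputs within $\epsilon$, and each transition of $T$ from a
related pair can be answered in $T'$ so that the successors are related.
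The two labels may differ.

The sampled system $T^\tau$ has state space $\R^n$, the identity output,
and transitions $x\xrightarrow{\bu}\bx(x,\tau,\bu)$ for
$\bu\in U^{[0,\tau]}$. A subscript $-\rho$ keeps only the transitions
labeled in $(U_{-\rho})^{[0,\tau]}$. In~\cite{adi}, $R$ is called a
\emph{$\rho$-trimmed $\epsilon$-approximate bisimulation} if it
$\epsilon$-approximately simulates $T_{-\rho}$ by $T'$, and $R^{-1}$
does the same for $T'_{-\rho}$ by $T$.

This notion alone is too weak for comparing arbitrary models. Moving all
labels of $T'$ close to the boundary of $U$ makes its second half void.
We therefore state the three properties of the Introduction directly for
the model that is used in synthesis.

\begin{definition}\label{def:model}
A $(\rho,\epsilon)$-model on $X\subseteq\R^n$ with period $\tau$ is a
transition system with a countable state set $Q$ and output map $H$,
together with nonempty cells $S_q\subseteq\R^n$ that cover $X$, such
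that the following hold.
\begin{itemize}
\item[(P)] $S_q\subseteq\Ball_\epsilon(H(q))$.
\item[(S)] If $q\to q'$ and $y\in S_q$, then
  $\bx(y,\tau,\bv)\in S_{q'}$ for some $\bv\in U^{[0,\tau]}$.
\item[(C)] If $x\in S_q\cap X$, $\bu\in(U_{-\rho})^{[0,\tau]}$ and
  $x'=\bx(x,\tau,\bu)\in X$, then $x'\in S_{q'}$ for some $q'$ with
  $q\to q'$.
\end{itemize}
Let $N^\tau(\rho,\epsilon)$ be the infimum of the densities of the cells
of such models on $\R^n$. For compact $X$, let
$N_X^\tau(\rho,\epsilon)$ be the least number of states of a model on
$X$.
\end{definition}

For $X=\R^n$, the relation $x\in S_q$ simulates $T^\tau_{-\rho}$ by the
model, and its inverse simulates the whole model by $T^\tau$. This is
the reading of soundness and near completeness in the example
of~\cite{adi}. A model labeled in $U^{[0,\tau]}$ is, in particular,
$\rho$-trimmed $\epsilon$-approximately bisimilar to $T^\tau$.

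Given the cells, the \emph{saturated} transitions are all the pairs
$q\to q'$ that satisfy (S). We label each by an input that steers a
chosen point of $S_q$ into $S_{q'}$.

\begin{theorem}\label{thm:cells}
In a $(\rho,\epsilon)$-model on $\R^n$, any two points $x,y$ of one cell
satisfy
\begin{equation}\label{eq:width}
\zeta\cdot(x-y)\le G_\rho^{k\tau}(\zeta)
+2\epsilon\|e^{-A^Tk\tau}\zeta\|_1
\end{equation}
for all $\zeta\in\R^n$ and integers $k\ge0$. Consequently
$S_q-S_q\subseteq\D$ for every $q$.
\end{theorem}
\begin{proof}
Let $\omega(\zeta)$ be the supremum of $\zeta\cdot(x-y)$ over pairs in a
common cell. By (P), $\omega(\zeta)\le2\epsilon\|\zeta\|_1$. Take such a
pair and $w\in W(U_{-\rho})$. Apply (C) at $x$ and then (S) at $y$. This
gives $w'\in W(U)$ such that $e^{A\tau}x+w$ and $e^{A\tau}y+w'$ share a
cell. For $\xi=e^{-A^T\tau}\zeta$, it follows that
\[
\zeta\cdot(x-y)+\xi\cdot w-h_{W(U)}(\xi)\le\omega(\xi).
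\]
Taking suprema and using~\eqref{eq:gap}, we get
$\omega(\zeta)\le G_\rho^\tau(\zeta)+\omega(\xi)$. Since
$G_\rho^{\tau+t}(\zeta)=G_\rho^\tau(\zeta)+G_\rho^t(\xi)$, iteration
proves~\eqref{eq:width}. For $\zeta\in E_u^*$, its last term tends to
zero as $k\to\infty$. Exchanging $x$ and $y$ and using (P), we obtain
$x-y\in\D$.\qed
\end{proof}

\section{State and time quantization}
\subsection{The exact optimum}
\begin{res}\label{res:main}
Let $(A,B)$ be stabilizable, let $U$ be bounded and open, and let
$\rho,\epsilon>0$ with $U_{-\rho}\ne\emptyset$. Then
\[
\inf_{\tau>0}N^\tau(\rho,\epsilon)
=\lim_{\tau\to\infty}N^\tau(\rho,\epsilon)=\nu(\D_{\rho,\epsilon}).
\]
\end{res}
\begin{proof}
Theorem~\ref{thm:cells} gives $N^\tau\ge\nu(\D)$ for every $\tau$.

For the converse, fix $0<\theta<\theta'<1$. Choose a covering $(S'_q)$
of $\R^n$ with $S'_q-S'_q\subseteq\theta\D$ and density at most
$\theta^{-n-1}\nu(\D)$. Choose $\delta>0$ with
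$\Ball_{2\delta}(0)\subseteq(\theta'-\theta)\D$. The cells
$S_q=S'_q+\Ball_\delta(0)$ have the same density, and
$S_q-S_q\subseteq\theta'\D$. Each coordinate varies by at most
$2\epsilon$ on $S_q$, so (P) holds with $H(q)$ the center of its
bounding box.

Let $\tau$ be large enough for Lemma~\ref{lem:match} with $\theta'$ and
$\delta$, and take the saturated transitions. To check (C), let a
trimmed input drive $x\in S_q$ to $x'$, and choose $q'$ with
$x'\in S'_{q'}$. By the lemma, every $y\in S_q$ can be driven into
$\Ball_\delta(x')\subseteq S_{q'}$. So $q\to q'$.

Thus $\limsup_{\tau\to\infty}N^\tau\le\theta^{-n-1}\nu(\D)$. Let
$\theta\to1$.\qed
\end{proof}

If $n_u=0$, then $\D$ is a cube and the optimum is $(2\epsilon)^{-n}$,
however small $\rho$ is. Proximity alone already requires this density.

\subsection{A prescribed sampling period}
Let $\Lambda$ be a lattice, and let $P=-P$ be a bounded set with
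$\Lambda+P=\R^n$. The system $T^{\tau,\Lambda}$ has states $\Lambda$,
the identity output, and a transition $q\xrightarrow{\bu}q'$ whenever
$\bu\in U^{[0,\tau]}$ and $q'-\bx(q,\tau,\bu)\in P$. The grid model
of~\cite{adi} is the case $\Lambda=\eta\mathbb Z^n$,
$P=\Ball_{\eta/2}(0)$.

\begin{res}\label{res:lattice}
For each $\tau_0>0$ there is $\kappa>0$ with the following property.
Let $\tau\ge\tau_0$, and suppose that all $z\in P$ satisfy
\begin{equation}\label{eq:mesh}
|z_s|\le\kappa\epsilon,\qquad
\|z_c\|\le\kappa\min(\epsilon,\rho\tau),\qquad
\|z_u\|\le\kappa\min(\epsilon,\rho).
\end{equation}
Then $T^{\tau,\Lambda}$ is $(\rho/2)$-trimmed $\epsilon$-approximately
bisimilar to $T^\tau$, and $T^{\tau,\Lambda}_{-\rho/2}$ is a
$(\rho,\epsilon)$-model on $\R^n$.
\end{res}
\begin{proof}
With $M$ from Lemma~\ref{lem:correct}, choose $\kappa\le1/3$ such that
\[
4M\kappa\le1,\qquad
\kappa+M_sM\kappa(1+1/\tau_0)\le(1-e^{-\mu\tau_0})/3.
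\]
Let $K$ be the set defined by~\eqref{eq:mesh} with its first bound
relaxed to $|z_s|\le\epsilon/3$. Then
$P\subseteq K\subseteq\Ball_\epsilon(0)$. For $z\in K$, the lemma gives
$\|\bv_z\|\le\rho/2$ and $\|\bv_z\|\le M\kappa(1+1/\tau_0)\epsilon$.
The endpoint $z^+=\bx(z,\tau,\bv_z)$ lies in $E_s$, and
$z^++P\subseteq K$ by~\eqref{eq:stable}.

Use the cells $S_q=q+K$, which cover $\R^n$, and let $x\in S_q$. If
$x\xrightarrow{\bu}x'$, then $\bu+\bv_{q-x}$ drives $q$ to
$x'+(q-x)^+$. Rounding this point gives $q'\in\Lambda$ with
$q'-x'\in K$. If instead $q\xrightarrow{\bu}q'$, then $\bu+\bv_{x-q}$
drives $x$ into $q'+P+(x-q)^+\subseteq S_{q'}$.

In both cases the answering input is within $\rho/2$ of $\bu$. It
therefore has values in $U$ when $\bu$ has values in $U_{-\rho/2}$, and
values in $U_{-\rho/2}$ when $\bu$ has values in $U_{-\rho}$. Both
assertions follow.\qed
\end{proof}

\begin{corollary}\label{cor:order}
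Let $U$ be convex and contain a closed ball of radius $r$. For each
$\tau_0>0$ there are $c_1,c_2>0$ such that, for $\tau\ge\tau_0$,
$\epsilon>0$ and $0<\rho\le r$,
\[
\frac{c_1}{\epsilon^{n_s+n_c}\min(\epsilon,\rho)^{n_u}}
\le\frac{2^n}{\vol\D}\le N^\tau(\rho,\epsilon)\le
\frac{c_2}{\epsilon^{n_s}\min(\epsilon,\rho\tau)^{n_c}
\min(\epsilon,\rho)^{n_u}}.
\]
The outer bounds have the same order if $n_c=0$ or
$\tau\ge\epsilon/\rho$.
\end{corollary}
\begin{proof}
For the upper bound, fix bases of $E_s,E_c,E_u$, and scale them by a
small constant times the respective bounds in~\eqref{eq:mesh}. Apply
Result~\ref{res:lattice} to the lattice they generate, with $P$ its
centered fundamental parallelepiped.

If $\Ball_r(u_0)\subseteq U$, convexity gives
$(1-\rho/r)U+(\rho/r)u_0\subseteq U_{-\rho}$. Hence
$g_\rho(p)\le(\rho/r)\operatorname{diam}(U)\|p\|_1$, and
$G_\rho^\infty(\zeta)=O(\rho\|\zeta\|_1)$ on $E_u^*$. So all $z\in\D$
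have $\|z_u\|=O(\rho)$ as well as $\|z\|\le2\epsilon$. This proves the
first inequality. The second follows from Result~\ref{res:main}
and~\eqref{eq:nu}.\qed
\end{proof}

\begin{remark}
When $n_c>0$, the condition on $\tau$ cannot be dropped in general. Take
$\dot x_1=x_2$, $\dot x_2=u$, $|u|<1$. With $t=k\tau$ and $\zeta=(1,t)$,
inequality~\eqref{eq:width} bounds the velocity width of a cell by
$\rho t/2+4\epsilon/t$. Choosing $t$ in
$[\sqrt{\epsilon/\rho},\sqrt{\epsilon/\rho}+\tau]$ gives
$N^\tau\ge\epsilon^{-1}(\rho\tau+9\sqrt{\epsilon\rho})^{-1}$. For
$\tau\ge\tau_0$, a density $O(\epsilon^{-2})$ therefore requires $\tau$
to be at least a constant times $\epsilon/\rho$.
\end{remark}

\section{The finite symbolic model}
A model on $\R^n$ gives a model on a compact set $X$ when we delete the
cells that miss $X$. Theorem~\ref{thm:cells}, however, does not apply to
models on $X$, because the extreme inputs in its proof may drive the
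state out of $X$. To stay inside, we use two ways of separating a pair
of points: pushing the front point forward, and pulling the rear point
back. The choice between them can be used to steer the pair.

In this section $U=\prod_{j=1}^m\,]-\ell_j,\ell_j[$, so that
$g_\rho(p)=\rho\|p\|_1$. We assume $2\rho<\min_j\ell_j$.

\subsection{Two-sided pursuit}
Fix a $(\rho,\epsilon)$-model on $X$, a vector $\zeta\in E_u^*$ and
$\rho'\in\,]\rho,2\rho]$. Let $s_j(t)$ be the sign of the $j$th
component of $B^Te^{-A^Tt}\zeta$, with zero given the sign $+1$. Put
\[
\bv(t)=(\ell_js_j(t))_j,\qquad \bv'(t)=((\ell_j-\rho')s_j(t))_j.
\]
These inputs are piecewise constant by analyticity, and $\pm\bv'$ has
values in $U_{-\rho}$. Let $w_k=\bx(0,\tau,\bv(k\tau+\cdot))$, define
$w'_k$ from $\bv'$ in the same way, and put
$\zeta_k=e^{-A^Tk\tau}\zeta$. Then
\[
h_{W(U)}(\pm\zeta_{k+1})=\zeta_{k+1}\cdot w_k,
\]
\[
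\Delta_k:=\zeta_{k+1}\cdot(w_k-w'_k)
=G_{\rho'}^{(k+1)\tau}(\zeta)-G_{\rho'}^{k\tau}(\zeta)\ge0.
\]

Suppose $x_k,y_k$ share a cell, and choose a sign $\sigma_k$. The
\emph{leader} is $x_k$ if $\sigma_k=+1$ and $y_k$ otherwise. Apply
$\sigma_k\bv'(k\tau+\cdot)$ to the leader. Call the step \emph{legal} if
the leader starts and ends in $X$. In that case, (C) and (S) give an
input in $U^{[0,\tau]}$ that takes the other point into a common cell
with the leader. Let $x_{k+1}$ and $y_{k+1}$ be the successors of $x_k$
and $y_k$. The two identities above give
\begin{equation}\label{eq:pursuit}
\begin{split}
\zeta_{k+1}\cdot x_{k+1}&\ge\zeta_k\cdot x_k
 +\sigma_k\zeta_{k+1}\cdot w_k-\Delta_k,\\
\zeta_{k+1}\cdot y_{k+1}&\le\zeta_k\cdot y_k
 +\sigma_k\zeta_{k+1}\cdot w_k+\Delta_k,
\end{split}
\end{equation}
where $\Delta_k$ is needed only in the line of the leader.

\subsection{Fast sampling}
We use the following hypothesis.
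\begin{itemize}
\item[(V)] For each vertex $v$ of the box, the single-input pair
  $(A,Bv)$ is stabilizable.
\end{itemize}
For $m=1$ this is just stabilizability. In general, (V) and $n_c=0$ both
hold on an open dense set of pairs $(A,B)$, since controllability of
each of the finitely many pairs $(A,Bv)$ is generic. The next lemma is
proved in the Appendix.

\begin{lemma}\label{lem:confine}
Assume (V), and let $r>0$. There are a compact neighborhood $X_0$ of $0$
and $\tau_*>0$ with the following property. For each $\tau\le\tau_*$ and
each $\zeta$, there is a rule choosing $\sigma_k$ from $x_0,\dots,x_k$
such that every finite or infinite sequence with $x_0\in X_0$ and
\begin{equation}\label{eq:pseudo}
\|x_{k+1}-e^{A\tau}x_k-\sigma_kw_k\|\le\tau^2
\end{equation}
stays in $\Ball_r(0)$.
\end{lemma}

\begin{res}\label{res:finite}
Let $U$ be a centered box, assume (V), and let $X$ be a compact
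neighborhood of $0$. There are $c,\tau_*>0$ such that, for each
$\tau\le\tau_*$ and all $\rho,\epsilon$ below a threshold depending on
$\tau$,
\[
N_X^\tau(\rho,\epsilon)\ge c/\vol\D_{\rho,\epsilon}.
\]
If also $n_c=0$, then for each such $\tau$,
$N_X^\tau(\rho,\epsilon)
=\Theta(\epsilon^{-n_s}\min(\epsilon,\rho)^{-n_u})$ as
$\rho,\epsilon\to0$.
\end{res}
\begin{proof}
Choose $r$ with $\Ball_{2r}(0)\subseteq X$, and take $X_0,\tau_*$ from
Lemma~\ref{lem:confine}. We have
$\|w_k-w'_k\|\le2\rho\tau e^{\|A\|\tau}\|B\|$. So for small
$\rho,\epsilon$, uniformly in $k$ and $\zeta$,
\[
2\epsilon\le r,\qquad
2\epsilon\|e^{A\tau}\|+\|w_k-w'_k\|\le\tau^2-2\epsilon.
\]
Take $x_0,y_0\in S_q\cap X_0$ and $\zeta\in E_u^*$. Run the pursuit with
the signs given by the lemma. We show by induction that all steps are
legal and satisfy~\eqref{eq:pseudo}.

Suppose this holds before step $k$. Then $\|x_k\|\le r$ and
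$\|y_k-x_k\|\le2\epsilon$, so the leader starts in $X$. Its endpoint is
within $\tau^2-2\epsilon$ of $e^{A\tau}x_k+\sigma_kw_k$. The lemma,
applied to $x_0,\dots,x_k$ followed by this endpoint, puts the endpoint
in $\Ball_r(0)$. So the step is legal. Finally, $x_{k+1}$ is within
$2\epsilon$ of that endpoint, which gives~\eqref{eq:pseudo}.

Subtracting the two lines of~\eqref{eq:pursuit} and summing, we get
\[
\zeta\cdot(x_0-y_0)\le G_{\rho'}^{k\tau}(\zeta)+2\epsilon\|\zeta_k\|_1.
\]
Let $k\to\infty$ and then $\rho'\to\rho$. Since $x_0$ and $y_0$ may be
exchanged, $x_0-y_0\in\D$. Each set $S_q\cap X_0$ therefore has outer
volume at most $2^{-n}\vol\D$. These sets cover $X_0$, so the lower
bound holds with $c=2^n\vol X_0$.

For $n_c=0$, use Corollary~\ref{cor:order} and restrict its lattice
model to $X$. At most $\vol(X+\Ball_{2\epsilon}(0))/\vol P$ states
remain.\qed
\end{proof}

\subsection{One unstable eigenvalue and any sampling period}
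With slow sampling, one choice of sign per period may be too little to
confine an open set of states. For one unstable eigenvalue, we can say
exactly when this happens and how the exponent changes.

\begin{res}\label{res:one}
Let $U$ be a centered box. Let $(A,B)$ be stabilizable with $n_c=0$ and
$n_u=1$, and let $\lambda$ be the unstable eigenvalue. There is a
compact set $X_*$ such that, for every compact $X\supseteq X_*$, every
$\tau>0$ and every sufficiently small fixed $\epsilon$,
\[
N_X^\tau(\rho,\epsilon)=\Theta(\rho^{-\alpha})\quad(\rho\to0),
\qquad\alpha=\min\Big(1,\frac{\ln2}{\lambda\tau}\Big).
\]
\end{res}
\begin{proof}
Choose $\zeta$ with $A^T\zeta=\lambda\zeta$ and $h_U(B^T\zeta)=\lambda$,
which is possible by stabilizability. Put
\[
\pi(x)=\zeta\cdot x,\quad a=e^{\lambda\tau},\quad b=a-1,\quad
\gamma=\rho\|B^T\zeta\|_1/\lambda.
\]
One step takes $\pi(x)$ into $a\pi(x)+\,]-b,b[$. For trimmed inputs, $b$
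is replaced by $(1-\gamma)b$. Let
\[
X_*=\{x:|\pi(x)|\le2,\ |x_s|\le M_s\max_j\ell_j\}.
\]
By~\eqref{eq:stable}, trajectories that start in $E_u$ always satisfy
the second bound.

\emph{Lower bound.} Let $\Gamma\subseteq[-1,1]$ consist of the sums
$p_0=-b\sum_{k\ge0}\sigma_ka^{-k-1}$ with $\sigma_k=\pm1$. For such a
sum, the sequence $p_{k+1}=ap_k+\sigma_kb$ stays in $\Gamma$. Suppose
that $x_0,y_0\in S_q\cap E_u$ satisfy
\[
\pi(y_0)+2\gamma<p_0<\pi(x_0)-2\gamma.
\]
Run the pursuit with these signs and $\rho'=2\rho$.
Multiplying~\eqref{eq:pursuit} by $a^{k+1}$ gives, for a legal step,
\[
\pi(x_{k+1})\ge a\pi(x_k)+\sigma_kb-2\gamma b,\qquad
\pi(y_{k+1})\le a\pi(y_k)+\sigma_kb+2\gamma b.
\]
So the positive numbers $\pi(x_k)-p_k-2\gamma$ and
$p_k-\pi(y_k)-2\gamma$ grow by a factor of at least $a$ at each legal
step. In particular, $p_k$ stays between $\pi(y_k)$ and $\pi(x_k)$,
which differ by at most $2\epsilon\|\zeta\|_1$. In the next step, both
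positions of the leader therefore satisfy
$|\pi|\le1+2a\epsilon\|\zeta\|_1+2\gamma b$. This is at most $2$ for
small $\rho,\epsilon$. Thus all steps are legal, and the growth
contradicts (P).

The cells cover the points of $E_u$ with $\pi\in\Gamma$. Hence every
point of $\Gamma$ is within $2\gamma$ of the infimum or supremum of some
$\pi(S_q\cap E_u)$. So $2\,\#Q$ intervals of length $4\gamma$ cover
$\Gamma$. If $a\le2$, then $\Gamma=[-1,1]$, because this interval is the
union of its images under $p\mapsto(p\pm b)/a$. If $a>2$, different
choices of the first $k$ signs give $2^k$ points that are at least
$2(a-2)a^{-k}$ apart. In both cases $\#Q\ge c\rho^{-\alpha}$ for some
$c>0$.

\emph{Upper bound.} For $a\le2$, restrict the lattice model to $X$. Now
let $a>2$, and choose $Z\ge1$ with $\pi(X)\subseteq[-Z,Z]$. Let
$\delta>0$ be small, depending on $\epsilon$ and $\tau$ but not on
$\rho$. Take a finite set $\Pi_0\subset[-Z,Z]$ that contains $\pm Z$ and
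has gaps at most $\delta$. The maps
$\phi_\pm(p)=(p\pm(1-\gamma/2)b)/a$ send $[-Z,Z]$ into itself.

Let $k\ge0$ be least with $2Za^{-k}<\gamma b/(2a)$. Let $\Pi$ consist of
the images of $\Pi_0$ under compositions of $0,1,\dots,k$ of these maps.
Then $\#\Pi\le2^{k+1}\#\Pi_0=O(\rho^{-\alpha})$. For $p\in\Pi$, the
point $\phi_\pm(p)$ either belongs to $\Pi$ or is the image of a point
of $[-Z,Z]$ under a composition of $k$ maps. It is thus within
$2Za^{-k}$ of $\Pi$. Hence $\Pi$ meets both intervals
\begin{equation}\label{eq:cuts}
\Big]\frac{p-b}a,\frac{p-(1-\gamma)b}a\Big[
\quad\text{and}\quad
\Big]\frac{p+(1-\gamma)b}a,\frac{p+b}a\Big[.
\end{equation}

The cells are $S_{I,d}=\{x:\pi(x)\in I,\ |x_s-d|\le\epsilon/2\}$. Here
$I$ is a closed interval between consecutive points of $\Pi$, and $d$
ranges over a finite $\delta$-net of the $\epsilon$-neighborhood of
$\{x_s:x\in X\}$ in $(E_s,|\cdot|)$. For small $\delta$, these
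$O(\rho^{-\alpha})$ cells cover $X$ and satisfy (P), with their centers
as outputs. Take the saturated transitions. It remains to check (C).

Let a trimmed input $\bu$ drive $x\in S_{I,d}$ to $x'\in X$. Choose
$I'=[p,p']$ containing $\pi(x')$, and a net point $d'$ within $\delta$
of $\bx(d,\tau,\bu)_s$. For each $y\in S_{I,d}$, the point
$y^+=\bx(y,\tau,\bu)$ satisfies
\begin{equation}\label{eq:net}
|y^+_s-d'|\le e^{-\mu\tau}\epsilon/2+\delta,\qquad
|\pi(y^+)-\pi(x')|\le a\delta.
\end{equation}
In particular $x'\in S_{I',d'}$. Moreover,
$p-(1-\gamma)b\le a\pi(x)\le p'+(1-\gamma)b$. As $I$ has no point of
$\Pi$ in its interior, \eqref{eq:cuts} implies
$I\subset\,](p-b)/a,(p'+b)/a[$.

We must steer each such $y$ into $S_{I',d'}$. If $\pi(y^+)\in I'$, the
input $\bu$ does this. Suppose $\pi(y^+)<p$; the other case is
symmetric. Obtain $\bar\bu$ from $\bu$ by replacing component $j$ with
$\ell_j\operatorname{sign}(B^T\zeta)_j$ whenever $(B^T\zeta)_j\ne0$.
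Under $\bar\bu$, the point $y$ reaches $\pi=a\pi(y)+b>p$. So for some
$0<\theta<1$, the input $\bu_\theta=(1-\theta)\bu+\theta\bar\bu$, which
has values in $U$, reaches $\pi=p$.

Every changed component increases $\pi$, and the total increase is at
most $a\delta$. Therefore
$\int_0^\tau\|\bu_\theta(t)-\bu(t)\|\,dt=O(\delta)$, and the stable part
of the endpoint moves by $O(\delta)$, uniformly in $\rho$. For small
$\delta$, \eqref{eq:net} puts the endpoint in $S_{I',d'}$.\qed
\end{proof}

\section{Example}
Consider the system treated in~\cite{adi}:
\[
A=\begin{bmatrix}0&1\\-1&2\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
U=\,]-5,5[,\qquad\epsilon=0.12.
\]
The model there has period $1$ and $100$ states per unit area, and its
stated near completeness is $0.96$.

Here $n_u=2$ and $f(t):=e^{-At}B=e^{-t}(-t,1-t)^T$. The function
$G_\rho^\infty$ is the support function of $\rho\mathcal C$, where
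$\mathcal C=\{\int_0^\infty fu\,dt:u\text{ measurable},\ |u|\le1\}$.
Since $\mathcal C\subseteq[-1,1]^2$, we have $\D=\rho\mathcal C$ for
$\rho\le2\epsilon$. The area formula for zonoids~\cite{sch} gives
\[
\vol\mathcal C=2\iint_{s,t\ge0}|\det(f(s),f(t))|\,ds\,dt
=2\iint_{s,t\ge0}|t-s|e^{-s-t}\,ds\,dt=2.
\]
Inputs that change value only at times $1/2$ and $3/2$ generate a
centrally symmetric hexagon in $\mathcal C$, of area
$2e^{-1/2}+4e^{-2}>1.7544$. Translates of this hexagon, scaled by
$\rho/2$, tile the plane. Result~\ref{res:main} and~\eqref{eq:nu} yield
\[
2\rho^{-2}\le\inf_{\tau>0}N^\tau(\rho,\epsilon)\le2.28\,\rho^{-2}
\qquad(\rho\le0.24).
\]
So $100$ states per unit area allow $\rho=0.152$ for long enough
periods. No model of that density has $\rho\le0.141$, whatever its
period.

\section{Conclusion}
For stabilizable linear systems with bounded open input sets, the
tolerance body determines the least density of sound, near-complete
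models when the sampling period is free. At a prescribed period, we
obtained the optimal order for convex input sets when no eigenvalue is
on the imaginary axis. For box inputs, we also obtained the optimal
order of finite models in the settings of Results~\ref{res:finite}
and~\ref{res:one}. The main cases left open are eigenvalues on the
imaginary axis at a fixed period, and finite models with several
unstable eigenvalues under slow sampling.

\section*{Appendix}
We prove Lemma~\ref{lem:confine}. Let $\tau\le1$. All constants below
are independent of $\zeta$ and $\tau$.

\emph{Number of switches.} Each component $f$ of $B^Te^{-A^Tt}\zeta$
solves one fixed linear differential equation of order $n$. Suppose $f$
has $n$ zeros in an interval of length $h\le1$. By Rolle's theorem, each
of $f,\dots,f^{(n-1)}$ has a zero there, so on that interval
$\sup|f^{(i)}|\le h\sup|f^{(n)}|$ for $i<n$. If $h$ is below a fixed
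constant, the equation forces $f=0$. Hence there is an integer $J$ such
that every time interval of length at most $2$ splits into at most $J$
pieces, inside each of which $\bv$ is constant.

\emph{A reference trajectory.} Group the steps into blocks of
$\lceil1/\tau\rceil$ steps, of duration $L\in[1,2]$. Measure time from
the start of a block, where the state is $x$. On some open subinterval
of length $1/J$, the input $\bv$ equals a single vertex $v$. By (V), the
pair $(A_{cu},B_{cu}v)$ is controllable. So there is a piecewise
continuous scalar function $\beta$, vanishing off that subinterval, such
that $\bar x(t)=\bx(x,t,\beta\bv)$ satisfies $\bar x(L)\in E_s$. As
there are finitely many vertices, we can ensure
$|\beta|\le M_1\|x_{cu}\|$.

By~\eqref{eq:stable}, $|\bar x(L)|\le e^{-\mu}|x_s|+M_2\|x_{cu}\|$ for
some $M_2>0$. In the norm $|x|_\diamond=|x_s|+e^\mu M_2\|x_{cu}\|$, we
thus have
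\[
|\bar x(L)|_\diamond\le e^{-\mu}|x|_\diamond,\qquad
|\bar x(t)|_\diamond\le M_3|x|_\diamond\quad(0\le t\le L).
\]
Let $X_0=\{x:|x|_\diamond\le r_0\}$. Choose $r_0>0$ so small that
$|\beta|\le1$ for $x\in X_0$ and $(M_3+1)X_0\subseteq\Ball_r(0)$.

\emph{The signs.} Suppose the block starts in $X_0$. Let $\sigma(t)$ be
the step function formed by the signs, and put
$\psi(t)=\int_0^t(\sigma-\beta)$. At the start of each step, choose $+1$
if $\psi\le0$ and $-1$ otherwise. Since $|\beta|\le1$, this keeps
$|\psi|\le2\tau$. Integration by parts on each of the at most $J$ pieces
gives
\[
\Big\|\int_0^te^{A(t-s)}B\bv(s)(\sigma(s)-\beta(s))\,ds\Big\|=O(\tau)
\qquad(0\le t\le L).
\]
The block contains at most $2/\tau$ errors of the form~\eqref{eq:pseudo},
each amplified by at most $e^{2\|A\|}$. Together they also contribute
$O(\tau)$. Hence $|x_k-\bar x(k\tau)|_\diamond\le M_4\tau$ throughout
the block.

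Choose $\tau_*\le1$ with $M_4\tau_*\le(1-e^{-\mu})r_0$. For
$\tau\le\tau_*$, the sequence stays in $(M_3+1)X_0$ during the block and
ends it in $X_0$. Induction over the blocks proves the lemma.\qed

\end{document}
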